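# CHARACTERIZING GLOBAL OPTIMALITY IN RANDOMLY PERTURBED PARTLY CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a program on a box, with $C^4$ data and inequality constraints, that becomes convex when $p$ of its variables are frozen. Perturb the linear part of the objective and the right-hand sides by Gaussian noise of size $\sigma$. We show that, with probability at least $1-\delta$, global optimality is characterized by a saddle-point condition whose multipliers are polynomials in the frozen variables. For fixed $p$, their degree is polynomial in the numbers of variables and constraints, a bound on the data, $1/\sigma$ and $1/\delta$. No constraint qualification or lower semicontinuity is assumed. For fixed $p$ and with the same probability, the perturbed program, if feasible, is solved by polynomially many convex programs per digit of accuracy. If the data are also polynomials of fixed degree, sos-convex in the unfrozen variables, then its optimal value equals that of one semidefinite program of polynomial size. Without noise, exponential degree can be necessary already for $p=1$.

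**AMS Subject Classification:** 90C26, 90C31, 90C46, 90C22

**Key words and phrases:** partly convex program, saddle point, multiplier function, smoothed analysis, finite convergence

## 1. INTRODUCTION

Under a constraint qualification, one vector of multipliers certifies optimality in a convex program. We look for a finite certificate of the same kind for the programs

$$(P)\qquad \operatorname{Min}\ f^0(z)\quad\text{s.t.}\quad f^i(z)\le 0,\quad i\in\mathcal P=\{1,\dots,m\},\qquad z\in Z .$$

Here $z=(x,\theta)$ ranges over $Z=X\times\Theta=[0,1]^n\times[0,1]^p$, with $N=n+p$ and $m,p\ge1$. Two assumptions hold throughout:

- Each $f^i(\cdot,\theta)$, $i=0,\dots,m$, is convex on $X$ for every $\theta\in\Theta$.
- Each $f^i$ is $C^4$ near $Z$. On $Z$, its absolute value and the Euclidean operator norms of its first four derivatives are at most $L$, where $L\ge1$.

Zlobec [22] studied programs with the first property, and later called them *partly convex* [23]. He described global optimality by a saddle-point inequality in which the multiplier is a function $\tilde u(\theta)$. His result assumes lower semicontinuity of the feasible set mapping, and he showed that a multiplier function may otherwise fail to exist. The function comes from a separate separation argument at each $\theta$, so it is not a finite certificate. In general it cannot be chosen with finitely many values.

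1.1. EXAMPLE. On $[0,1]^2$ consider

$$\operatorname{Min}\ x+\theta\quad\text{s.t.}\quad \tfrac14-x\theta\le0 .$$

The optimal value is $1$. A multiplier function must satisfy $x+\theta+\tilde u(\theta)(\frac14-x\theta)\ge1$ on the square. Taking $x=0$ and $x=1$ gives

$$4(1-\theta)\le\tilde u(\theta)\le \frac{4\theta}{4\theta-1},\qquad \theta>\tfrac14 .$$

Hence $\tilde u$ has slope $-4$ at $\theta=\frac12$ and takes infinitely many values. However, the polynomial $\tilde u(\theta)=4(1-\theta)$ works: it turns the Lagrangian into $1+x(1-2\theta)^2$.

Short certificates cannot be expected for all data, since partly convex programming is NP-hard already for $p=1$ [3, 15]. We show that the difficult data are rare. In the spirit of smoothed analysis [18], we start from an arbitrary program (P) and study

$$(P;a,b)\qquad \operatorname{Min}\ f^0(z)-a^Tz\quad\text{s.t.}\quad f^i(z)\le b_i,\quad i\in\mathcal P,\qquad z\in Z .$$

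In all probabilistic statements, the components of $a$ and $b$ are independent centred Gaussian variables with standard deviation $\sigma\in(0,1]$. We fix $\delta\in(0,\frac12]$ and put

$$K=\frac{(N+m)L}{\sigma\delta}.$$

With probability at least $1-\delta$, the program $(P;a,b)$ is infeasible or has the following properties.

1. Global optimality is characterized by a saddle point with a polynomial multiplier function of degree $K^{O(p)}$ (Theorem 2.3).
2. The optimal solution is found to within $\varepsilon$ by solving $K^{O(p)}\log(1/\varepsilon)$ convex programs (Theorem 5.1).
3. For polynomial data of fixed degree that are sos-convex in $x$, a semidefinite relaxation of size $K^{O(p^2)}$ is exact (Theorem 5.2).

The main tool is a bound on the number and the conditioning of all Karush–Kuhn–Tucker (KKT) pairs with bounded multipliers (Theorem 3.1). These results concern the perturbed program. They are polynomial only for fixed $p$, and they do not cover equality constraints.

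The closest earlier work is of three kinds. First, piecewise constant multipliers close the duality gap in the limit of fine partitions [2, 6], and the convergence order of such bounds is studied in [11]. For quadratic programs with a fixed number of negative eigenvalues, partitioning gives a running time polynomial in $1/\varepsilon$ [21], rather than in $\log(1/\varepsilon)$.

Second, Kelner and Nikolova [12] obtained smoothed polynomial bounds for low-rank quasi-concave minimization over integral polytopes, under a random rotation of the objective. Beier and Vöcking [1] treated binary programs. In both settings the optimum lies in a finite set of candidates given in advance. Here the constraints may be nonlinear and may all depend on $\theta$.

Third, Spingarn and Rockafellar [19] proved that the standard second-order conditions hold for almost all $(a,b)$, given enough smoothness. Nie [14] showed that such conditions imply finite convergence of Lasserre's hierarchy [13] under an archimedean assumption. Neither result is quantitative. Burer and Ye [4] proved exactness of a semidefinite relaxation for a class of random quadratic programs. To our knowledge, properties 1–3 are new for partly convex programs even when $p=1$.

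## 2. A CHARACTERIZATION BY POLYNOMIAL MULTIPLIERS

Denote the optimal value of $(P;a,b)$ by $V=V(a,b)$, and the Euclidean norm by $|\cdot|$. We use the Lagrangian and the penalty function

$$\mathcal L(z,u)=f^0(z)-a^Tz+\sum_{i\in\mathcal P}u_i\,(f^i(z)-b_i),$$

$$\varphi_\rho(z)=f^0(z)-a^Tz+\rho\max\{0,\ \max_i\,(f^i(z)-b_i)\}.$$

Thus $\varphi_\rho(z)$ is the maximum of $\mathcal L(z,\cdot)$ over $U_\rho=\{u\in R^m_+:\|u\|_1\le\rho\}$.

A *KKT pair* $(z,u)$ consists of a feasible $z$ and a vector $u\ge0$ such that $u_i(f^i(z)-b_i)=0$ for all $i$, and $-\nabla_z\mathcal L(z,u)$ is normal to $Z$ at $z$. For such a pair put

$$F=\{j:0<z_j<1\},\qquad B=\{1,\dots,N\}\setminus F,\qquad A=\{i:u_i>0\}.$$

Let $H=\nabla_z^2\mathcal L(z,u)$, and let $J$ be the Jacobian of $(f^i)_{i\in A}$ at $z$. The *KKT matrix* is

$$M=\begin{bmatrix}H_{FF}&J_F^T\\-J_F&0\end{bmatrix},$$

where $J_F$ consists of the columns indexed by $F$. An empty matrix has determinant $1$ and norm $0$. The *margin* of the pair is the smallest of the numbers

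$$\min\{z_j,1-z_j\}\ \ (j\in F),\qquad |\partial_j\mathcal L(z,u)|\ \ (j\in B),\qquad u_i\ \ (i\in A),\qquad b_i-f^i(z)\ \ (i\notin A).$$

2.1. DEFINITION. Let $\kappa\ge\max\{2,N,m,L,|a|,|b|\}$. The program $(P;a,b)$ is *$\kappa$-regular* if it has a KKT pair $(z^*,u^*)$ such that $z^*$ is globally optimal, $\|u^*\|_1\le\kappa$, $\|M^{-1}\|\le\kappa$, the margin is at least $1/\kappa$, and

$$\varphi_\kappa(z)\ge V+|z-z^*|^2/\kappa\qquad\text{for every } z\in Z.\tag{2.1}$$

Our first result is deterministic, and its exponent does not depend on $p$.

2.2. THEOREM. *There is an absolute constant $C$ with the following property. Let $(P;a,b)$ be $\kappa$-regular. Then $z^*=(x^*,\theta^*)\in Z$ is globally optimal if, and only if, there is a polynomial mapping $\tilde u:R^p\to R^m$ of degree at most $\kappa^C$, non-negative on $\Theta$, such that*

$$\mathcal L(z^*,u)\le\mathcal L(z^*,\tilde u(\theta^*))\le\mathcal L(z,\tilde u(\theta))\tag{2.2}$$

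*for all $z=(x,\theta)\in Z$ and all $u\in R^m_+$.*

*Proof.* (Necessity:) By (2.1) the optimal solution is unique, so $z^*$ is the point of Definition 2.1. Write

$$\gamma=1/\kappa,\qquad h=\theta-\theta^*,\qquad r=|h|.$$

Call a number *moderate* if its absolute value is bounded by an absolute power of $\kappa$. The numbers $C_0,C_1,\dots$ and the constants implied by $O(\cdot)$ in this proof are moderate. We construct one multiplier that is accurate near $\theta^*$ and another that is accurate away from it, and then join them.

*Step 1: a positive definite matrix.* Applying $M$ to vectors $(0,y)$ gives $|J_F^Ty|\ge|y|/\kappa$. Near $z^*$, the equations $z_B=z_B^*$ and $f^i(z)=b_i$, $i\in A$, therefore define a manifold of feasible points with tangent space $\ker J_F$. On this manifold the objective equals $\mathcal L(\cdot,u^*)$, whose partial derivatives with indices in $F$ vanish at $z^*$. So (2.1) gives $H_{FF}\succeq2\gamma I$ on $\ker J_F$.

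Decompose $v\in R^F$ as $v_0+v_1$, with $v_0\in\ker J_F$ and $v_1\perp\ker J_F$. Then $|J_Fv|\ge|v_1|/\kappa$ and

$$v^TH_{FF}v\ge\gamma|v_0|^2-(\|H\|^2/\gamma+\|H\|)\,|v_1|^2 .$$

Hence, for a moderate $\lambda>0$, the augmented Hessian $E=H+\lambda J^TJ$ satisfies

$$E_{FF}\succeq\gamma I.\tag{2.3}$$

*Step 2: the multiplier near $\theta^*$.* Let $Y\subset F$ be the set of free coordinates of $x$. Define $d=d(h)\in R^N$, linear in $h$, by three requirements: its $\theta$-part is $h$, its $x$-coordinates outside $Y$ vanish, and $(Ed)_Y=0$. This is possible by (2.3). Vectors indexed by $A$ will be extended by zeros.

The function

$$h\mapsto\nabla_Y\mathcal L(z^*+d,\ u^*+\lambda Jd)$$

vanishes at $h=0$, and its linear Taylor term is $(Ed)_Y=0$. Let $Q(h)$ be its quadratic Taylor term. Let $d'=d'(h)$ be supported on $Y$ and satisfy $E_{YY}d'_Y=-Q(h)$. Put

$$\hat z(\theta)=(\hat x(\theta),\theta)=z^*+d+d',\qquad \hat u(\theta)=u^*+\lambda J(d+d')+C_1r^4\,\mathbf 1_A .$$

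On $\Theta$ we have $|\lambda J(d+d')|\le C_0r$, while $u_i^*\ge1/\kappa$ for $i\in A$. So any moderate $C_1\ge\kappa^3C_0^4$ makes $\hat u$ non-negative on $\Theta$. Both $\hat z$ and $\hat u$ are polynomials with moderate coefficients.

Let $\theta\in\Theta$ and $r\le r_0$, where $1/r_0$ is a sufficiently large moderate number. Then $\hat z(\theta)\in Z$, because of the margin. Write $\ell(\theta)=\nabla_z\mathcal L(\hat z(\theta),\hat u(\theta))$ and $\ell^*=\ell(\theta^*)$. The correction $d'$ adds $E_{YY}d'_Y$ to the quadratic term $Q$, and so cancels it. Taylor's formula gives

$$\ell_Y(\theta)=O(r^3),\tag{2.4}$$

$$\mathcal L(\hat z,\hat u)=V+\sum_{j\in B}|\ell_j^*|\,|d_j|+\tfrac12d^THd+\lambda|Jd|^2+O(r^3).\tag{2.5}$$

In (2.5) we used $\ell^*_F=0$ and $\ell_j^*d_j\ge0$ for $j\in B$. By (2.3) and $|d|\ge r$,

$$\tfrac12d^THd+\lambda|Jd|^2\ \ge\ \tfrac12d^TEd\ \ge\ \frac\gamma4r^2-C_2\sum_{j\in B}d_j^2\qquad\text{for all }h\in R^p.\tag{2.6}$$

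For $j\in B$ we have $|\ell_j^*|\ge1/\kappa$. So, for $r\le r_0$, we have $|\ell^*_j|\ge C_2|d_j|$, and $\ell_j(\theta)$ has the sign of $\ell_j^*$.

Now use convexity in $x$. For every $x\in X$,

$$\mathcal L(z,\hat u(\theta))\ge\mathcal L(\hat z,\hat u)+\sum_{j=1}^n\ell_j(\theta)\,(x_j-\hat x_j(\theta)).\tag{2.7}$$

The terms with $j\in Y$ are $O(r^3)$, and the other terms of the sum are non-negative. Hence the left side is at least $V+\gamma r^2/8$ when $r\le r_0$. For $r>r_0$ it differs from $V$ by a moderate amount. Therefore

$$\mathcal L(z,\hat u(\theta))\ge V+\frac\gamma8r^2-C_3r^4\qquad\text{for every }z\in Z.\tag{2.8}$$

*Step 3: the multiplier away from $\theta^*$.* For each $\vartheta\in\Theta$, the minimax theorem and (2.1) give $u^\vartheta\in U_\kappa$ such that

$$\mathcal L(x,\vartheta,u^\vartheta)\ge V+\gamma|\vartheta-\theta^*|^2\qquad\text{for every }x\in X.\tag{2.9}$$

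Let $\vartheta$ range over the grid $\{0,1/D_0,\dots,1\}^p$, and let $\beta_\vartheta(\theta)$ be the tensor-product Bernstein polynomials. They are non-negative on $\Theta$, and

$$\sum\beta_\vartheta=1,\qquad\sum\beta_\vartheta\,\vartheta=\theta,\qquad\sum\beta_\vartheta|\vartheta-\theta|^2=\frac1{D_0}\sum_{j=1}^p\theta_j(1-\theta_j).\tag{2.10}$$

Put $\bar u(\theta)=\sum\beta_\vartheta(\theta)u^\vartheta$. The Lagrangian is affine in $u$, and for $u\in U_\kappa$ it has a moderate Lipschitz constant $C_4$ in $\theta$. So, for any $\eta>0$, the choice $D_0\ge p\,C_4^2/\eta^2$ gives

$$\mathcal L(z,\bar u(\theta))\ge V+\gamma r^2-\eta\qquad\text{for every }z\in Z.\tag{2.11}$$

*Step 4: joining the two.* Choose

$$s=\lceil32pC_3/\gamma\rceil,\qquad\eta=\frac\gamma{32s},\qquad\chi=(1-r^2/p)^s,\qquad\tilde u=\chi\hat u+(1-\chi)\bar u .$$

For $0\le r^2\le p$ we have $0\le\chi\le1$, $\chi r^2\le p/s$ and $1-\chi\le sr^2$. Consequently

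$$\chi\Big(\frac\gamma8r^2-C_3r^4\Big)+(1-\chi)(\gamma r^2-\eta)\ \ge\ \Big(\frac\gamma8-\frac{pC_3}s-s\eta\Big)r^2\ \ge\ 0.\tag{2.12}$$

By (2.8) and (2.11), $\mathcal L(z,\tilde u(\theta))\ge V$ on $Z$. Moreover $\tilde u(\theta^*)=u^*$, and $\mathcal L(z^*,u)\le V=\mathcal L(z^*,u^*)$ for all $u\ge0$. This is (2.2). The mapping $\tilde u$ is non-negative on $\Theta$. Its degree is at most $2s+4+pD_0$, which is moderate.

(Sufficiency:) The left inequality in (2.2), valid for all $u\ge0$, forces $z^*$ to be feasible and the middle term to equal its objective value. For feasible $z$, the right-hand term is at most the objective value of $z$. ∎

The main result combines Theorem 2.2 with Corollary 3.3 below. If the program is infeasible, no point satisfies (2.2), so that case needs no separate statement.

2.3. THEOREM. *There is an absolute constant $C$ such that the following holds for every program (P) satisfying the two assumptions of Section 1. With probability at least $1-\delta$, a point $z^*\in Z$ is globally optimal for $(P;a,b)$ if, and only if, (2.2) holds for some polynomial mapping $\tilde u(\theta)$ that is non-negative on $\Theta$ and has degree at most $K^{Cp}$.*

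REMARK. The optimal $\theta^*$ depends on the noise, so the convex program obtained by freezing $\theta^*$ need not be generic. For example, minimize $-\theta$ subject to $\theta-x\le0$ and $\theta+x-1\le0$. After every small perturbation, the frozen program at $\theta^*$ has a single feasible point and violates Slater's condition. This is why we study all values of $\theta$ at once.

## 3. REGULARITY OF PERTURBED PROGRAMS

We count KKT pairs with the area formula [7], as in the Kac–Rice method. For a locally Lipschitz $\Psi:R^k\to R^k$ and a measurable $\omega\ge0$, it states that

$$\int\omega(\xi)\,|\det\Psi'(\xi)|\,d\xi=\int\sum_{\Psi(\xi)=c}\omega(\xi)\,dc .$$

Partial convexity will let us compare the relevant mapping $\Psi$ with an injective one.

3.1. THEOREM. *Let $\rho\ge1$, and put $k=N+m$, $\Lambda=3k\rho L$ and $\Gamma=\Lambda^5/\sigma^2$. Consider the KKT pairs of $(P;a,b)$ with $\|u\|_1\le\rho$.*

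*(i) Their expected number is at most $3\Gamma^p$.*

*(ii) For $\eta>0$, the probability that one of them has margin below $\eta$, or fails to satisfy $\|M^{-1}\|\le1/\eta$, is at most $6\eta\,\Gamma^{p+1}$.*

*Proof.* Let $\Pi$ be the projection onto $W=Z\times R^m_+$, which is a product of $k$ intervals. For $w=(z,u)\in W$ put

$$G(w)=\Big(\nabla f^0(z)+\sum_iu_i\nabla f^i(z),\ -f^1(z),\dots,-f^m(z)\Big).$$

We use Robinson's normal map [16],

$$\Psi(\xi)=G(\Pi\xi)+\xi-\Pi\xi .$$

The KKT pairs correspond bijectively, by $w=\Pi\xi$, to the solutions of $\Psi(\xi)=(a,-b)$. The margin is the least distance from a coordinate $\xi_j$ to an endpoint of the $j$th interval. Where this distance is positive, $\Psi$ is differentiable and $\det\Psi'=\det M$. Here $M$ is the principal submatrix of $G'(w)$ on the coordinates that are interior to their intervals.

By the area formula, almost surely no solution has zero margin or singular $M$. Let $\Omega$ be the set of the remaining $\xi$ for which $\|u\|_1\le\rho$, and put $\varepsilon=\sigma/\Lambda^2$. On $\Omega$,

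$$\|G'(w)\|\le\Lambda,\qquad |G_j(w)-w_j|\le\Lambda\ \text{ for all } j,\qquad\varepsilon|w|\le\sigma/\sqrt k .$$

*An injective mapping.* Let $I$ be a set of coordinates containing those of $\theta$, and let $I'$ be its complement. Define

$$\Phi(\xi)=\big(\xi_I,\ \Psi(\xi)_{I'}+\varepsilon(\Pi\xi)_{I'}\big).$$

Suppose that $\Phi(\xi)=\Phi(\xi')$, and put $w=\Pi\xi$, $w'=\Pi\xi'$. Then $w_I=w'_I$, and

$$0=\langle w-w',G(w)-G(w')\rangle+\langle w-w',(\xi-w)-(\xi'-w')\rangle+\varepsilon|w-w'|^2 .$$

The first term is non-negative, because $w$ and $w'$ have the same $\theta$ and the Lagrangian is convex in $x$ and affine in $u$. The second is non-negative by monotonicity of the normal cone. Hence $w=w'$, and then $\xi=\xi'$. So $\Phi$ is injective.

*Comparison of determinants.* Let $M_0$ be obtained from $M$ by deleting the rows and columns with indices in $I$, say $q\le|I|$ of each. Then $|\det\Phi'|=|\det(M_0+\varepsilon\,\mathrm{Id})|$. Since $M_0+M_0^T\succeq0$,

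$$(M_0+\varepsilon\,\mathrm{Id})^T(M_0+\varepsilon\,\mathrm{Id})\succeq M_0^TM_0+\varepsilon^2\,\mathrm{Id}.$$

Let $s_j$ and $t_j$ be the singular values of $M$ and $M_0$, in decreasing order. The last inequality gives $|\det\Phi'|\ge\prod\max\{t_j,\varepsilon\}$.

The matrix $M$ differs from $M_0$, bordered by zeros, by a matrix of rank at most $2q$. Hence $s_{j+2q}\le t_j$. Since also $s_j\le\Lambda$,

$$\prod\max\{s_j/\varepsilon,1\}\le(\Lambda/\varepsilon)^{2q}\prod\max\{t_j/\varepsilon,1\}.$$

Put $\omega=\max\{1,\varepsilon\|M^{-1}\|\}$. As $M$ has $q$ more singular values than $M_0$, we obtain

$$\omega\,|\det\Psi'|\le\prod\max\{s_j,\varepsilon\}\le(\Lambda^2/\varepsilon)^{|I|}\,|\det\Phi'|.\tag{3.1}$$

*Comparison of densities.* Let $g$ and $\tilde g$ be the centred Gaussian densities, in any dimension up to $k$, with coordinate variances $\sigma^2$ and $(1+1/k)\sigma^2$. From

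$$|y+v|^2\le(1+1/k)|y|^2+(1+k)|v|^2$$

we get $g(y)\le e\,\tilde g(y+v)$ whenever $|v|\le\sigma/\sqrt k$. Thus $g(\Psi_{I'})\le e\,\tilde g(\Phi_{I'})$ on $\Omega$.

Suppose that, on a measurable set $\Omega'\subset\Omega$, we have $g(\Psi_j(\xi))\le g_j(\xi_j)$ for $j\in I$, with non-negative functions $g_j$. Apply the area formula to $\Psi$, then (3.1), and then the area formula to the injective mapping $\Phi$. This gives

$$\mathbb E\sum_{\xi\in\Omega',\ \Psi(\xi)=(a,-b)}\omega(\xi)\ \le\ e\,(\Lambda^2/\varepsilon)^{|I|}\prod_{j\in I}\int_R g_j .\tag{3.2}$$

*Conclusion.* One admissible choice is $g_j(t)=\max_{|s|\le\Lambda}g(t+s)$. Its integral is $1+2\Lambda/(\sigma\sqrt{2\pi})$, which is at most $\Lambda/\sigma$ because $\Lambda\ge6$.

Take $\Omega'=\Omega$, and let $I$ consist of the coordinates of $\theta$. The right side of (3.2) is then at most $e\Gamma^p$. Since $\omega\ge1$, this proves (i). By Markov's inequality, the probability that some pair has $\|M^{-1}\|>1/\eta$ is at most $e\Gamma^p\eta/\varepsilon\le e\eta\Gamma^{p+1}$.

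Next fix a coordinate $j$, and add it to $I$ if it is not already there. Let $\Omega'$ be the part of $\Omega$ where $\xi_j$ is within $\eta$ of an endpoint. For this coordinate take $g_j=1/(\sigma\sqrt{2\pi})$ within $\eta$ of the endpoints and $g_j=0$ elsewhere, so that $\int g_j\le2\eta/\sigma$. Now (3.2) is at most $e\Gamma^p\cdot2\eta\Lambda^4/\sigma^2$. The sum over the $k$ coordinates is at most $e\eta\Gamma^{p+1}$. This proves (ii). ∎

REMARK. An exponent proportional to $p$ is necessary in (i). Take $n=0$, $f^1=-1$ and $f^0=t^{-4}\sum_j\cos(t\theta_j)$ with $t$ large. When $\sigma$ is a small multiple of $t^{-3}/p$, there are about $(t/\pi)^p$ KKT pairs with probability close to one.

It remains to obtain the growth condition (2.1). The first half of the next proof is a quantitative form of Clarke's argument that almost every right-hand side is calm [5].

3.2. LEMMA. *Put $\rho=1000K^2$ and $\gamma=1/(100K^2)$. With probability at least $1-\delta/2$, we have $\|(a,b)\|_1\le8K$, and $(P;a,b)$ is infeasible or has an optimal solution $z^*$ with*

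$$\varphi_\rho(z)\ge V+\gamma|z-z^*|^2\qquad\text{for every }z\in Z.\tag{3.3}$$

*Proof.* We use the following consequence of the Hardy–Littlewood maximal inequality for measures [17]. Let $\psi$ be monotone on an interval, with oscillation at most $\Delta$. Then the points $t$ such that $|\psi(t')-\psi(t)|>\lambda|t'-t|$ for some $t'$ form a set of measure at most $6\Delta/\lambda$.

By Markov's inequality, $\|(a,b)\|_1\le8K$ except with probability $\delta/8$.

Fix $a$ with $\|a\|_1\le8K$. Write $b=b^\perp+t\mathbf 1$ with $b^\perp\perp\mathbf 1$, and fix $b^\perp$. The density of $t$ is at most $\sqrt m/\sigma$. On the interval where it is finite, $t\mapsto V(a,b^\perp+t\mathbf 1)$ is monotone, with oscillation at most $2L+8K\le10K$. Take $\lambda=\rho/2$. Except with probability $\delta/8$, the program is infeasible or

$$V(a,b+s\mathbf 1)\ge V(a,b)-\rho s/2\qquad\text{for all }s\ge0 .$$

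In the latter case $\varphi_{\rho/2}\ge V$ on $Z$. Hence $\min_Z\varphi_\rho=V$, and every minimizer of $\varphi_\rho$ is feasible and optimal.

Now fix $b$, and put $S(a)=-\min_Z\varphi_\rho$. This function is convex, and its right partial derivatives $\zeta_j(a)$ lie in $[0,1]$. Apply the maximal inequality to $\zeta_j$ as a function of $a_j$, with $\lambda=50K$. Except with probability $6N/(\sigma\lambda)\le\delta/8$,

$$S(a+te_j)\le S(a)+t\zeta_j+\lambda t^2/2\qquad\text{for all }t\text{ and }j .$$

The point $a+y$ is the average of the $N$ points $a+Ny_je_j$. So, for all $y\in R^N$ and $z\in Z$,

$$y^Tz-\varphi_\rho(z)\le S(a+y)\le S(a)+y^T\zeta+N\lambda|y|^2/2 .$$

The choice $y=(z-\zeta)/(N\lambda)$ gives $\varphi_\rho(z)\ge\min_Z\varphi_\rho+\gamma|z-\zeta|^2$. Thus $z^*=\zeta$ is the minimizer of $\varphi_\rho$, and (3.3) follows. The three exceptional events have total probability at most $3\delta/8$. ∎

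3.3. COROLLARY. *With probability at least $1-\delta$, the conclusion of Lemma 3.2 holds, and $(P;a,b)$ is infeasible or $K^{Cp}$-regular. Here $C$ is an absolute constant.*

*Proof.* The feasible point $z^*$ of Lemma 3.2 minimizes $\max_{u\in U_\rho}\mathcal L(\cdot,u)$ over $Z$. The first-order condition for this maximum of finitely many smooth functions gives a KKT pair $(z^*,u^*)$ with $u^*\in U_\rho$. Apply Theorem 3.1(ii) with $\eta=\delta/(12\Gamma^{p+1})$, and note that $\Gamma$ is bounded by an absolute power of $K$. Inequality (3.3) persists when $\rho$ is increased and $\gamma$ is decreased. ∎

This completes the proof of Theorem 2.3.

## 4. IMPORTANCE OF THE PERTURBATION

Lower semicontinuity cannot replace the noise in Theorem 2.3. In the next example the feasible set in $x$ does not depend on $\theta$, and Slater's condition holds.

4.1. EXAMPLE. Let $q\ge2$, $p=1$ and $x=(x_0,\dots,x_q)$. On the unit box consider

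$$\begin{aligned}\operatorname{Min}\quad&\theta^2-2\theta x_0+x_0-\sum_{j=1}^q4^{-j}x_j\\ \text{s.t.}\quad&x_j-2x_{j-1}\le0,\qquad x_j+2x_{j-1}-2\le0,\qquad j=1,\dots,q.\end{aligned}\tag{4.1}$$

The program is linear in $x$, and one may take $L=4$. We claim:

*If $s=\|(a,b)\|_1\le4^{-q}/8$, then every polynomial multiplier function that is non-negative on $\Theta$ and satisfies (2.2) has degree at least $2^{q-2}$.*

We use the classical expansion of a parabola by the tent map $\tau(t)=2\min\{t,1-t\}$. It rests on the identity $4t(1-t)=\tau(t)(2-\tau(t))$. A feasible point of (4.1) has $x_j\le\tau(x_{j-1})$, and so

$$4x_{j-1}(1-x_{j-1})\ge x_j+x_j(1-x_j).$$

Summing with weights $4^{-j}$ gives

$$f^0\ge(\theta-x_0)^2+4^{-q}x_q(1-x_q)\ge0 .$$

We have $f^0=0$ when $x_0=\theta$ is a multiple of $2^{-q}$ and $x_j=\tau(x_{j-1})$ for all $j$.

At the centre of $X$, every constraint function equals $-\frac12$ and $f^0\le\frac12$. A feasible point of the perturbed program becomes feasible for (4.1) when $x$ is moved the fraction $2\|b\|_\infty$ of the way to the centre. This changes $f^0$ by at most $2\|b\|_\infty$, so $V(a,b)\ge-2s$. Evaluating (2.2) at the centre now gives $\|\tilde u(\theta)\|_1\le2$. Hence

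$$f^0(z)+\sum_i\tilde u_i(\theta)f^i(z)\ge-4s\ge-\tfrac12\,4^{-q}\qquad\text{on }Z.\tag{4.2}$$

Let $\theta$ be an odd multiple of $2^{-q}$, and take the optimal point of (4.1) described above. Then $x_q=1$, $x_{q-1}=\frac12$ and $x_{q-2}\in\{\frac14,\frac34\}$. Consider the two constraints with $j=q-1$. The first is active if $x_{q-2}=\frac14$, and the second if $x_{q-2}=\frac34$. The inactive one has value $-1$, so by (4.2) its multiplier is at most $\frac124^{-q}$.

Now replace $(x_{q-1},x_q)$ by $(1,0)$. Then $f^0=-4^{-q}$, the formerly active constraint has value $\frac12$, and all other constraints hold. By (4.2), the multiplier of that constraint is at least $4^{-q}$.

Both values of $x_{q-2}$ occur inside each of the $2^{q-2}$ dyadic intervals of length $2^{2-q}$. So the difference of the two multipliers changes sign in each of these intervals. This proves the claim.

With $a=0$ and $b=0$, the degree must therefore be exponential in the number of variables. With $\sigma=4^{-q}/(100q)$, Markov's inequality shows that the claim applies with probability at least $\frac23$. The degree is then at least $1/(40\sqrt{q\sigma})$. Thus a power of $1/\sigma$ in Theorem 2.3 cannot be avoided.

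## 5. CONNECTIONS WITH CONVEX OPTIMIZATION

We now reduce the perturbed program to convex programming in two ways. The first branches on $\theta$ only, but shrinks the box in all the variables.

5.1. THEOREM. *Given $K$ and $\varepsilon\in(0,\frac12]$, there is an algorithm that approximately solves at most $(CK^5)^p\lceil\log_2(1/\varepsilon)\rceil$ convex programs, where $C$ is absolute, and has the following property. With probability at least $1-\delta$, the program $(P;a,b)$ is infeasible, or the output lies within distance $\varepsilon$ of its unique globally optimal solution.*

*Proof.* Take $\rho$ and $\gamma$ from Lemma 3.2, and assume (3.3). Put $T=\lceil12(1+\rho)LN/\gamma\rceil=O(K^5)$. Start from any $z^0\in Z$.

At stage $t$ put $r=2^{-t}$, and suppose that $z^*$ lies in the box

$$Z_t=\{z\in Z:\|z-z^t\|_\infty\le r\}.$$

Divide each $\theta$-edge of $Z_t$ into $T$ equal parts. This gives $T^p$ boxes. On a box whose $\theta$-centre is $\vartheta$, replace each $f^i$ by the convex function

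$$f^i(x,\vartheta)+\nabla_\theta f^i(z^t)^T(\theta-\vartheta).$$

The error is at most $L\cdot\sqrt N r\cdot\sqrt p\,r/T\le LNr^2/T$. So $\varphi_\rho$ is replaced by a convex model with error at most $\gamma r^2/12$.

Minimize each model over its box to accuracy $\gamma r^2/12$. Let $z^{t+1}$ be the point with the smallest model value found. Then $\varphi_\rho(z^{t+1})\le V+\gamma r^2/4$, and (3.3) gives $|z^{t+1}-z^*|\le r/2$. The theorem follows by induction. ∎

Each subproblem minimizes a Lipschitz convex function over a box. The ellipsoid method [8] does this with a number of evaluations polynomial in $N$ and $\log(K/\varepsilon)$.

The second reduction is exact. Suppose that the $f^i$ are polynomials of degree at most $\nu$. Adapting a notion from [9], we call them *sos-convex in $x$* if each polynomial

$$\Delta^i(x,y,\theta)=f^i(x,\theta)-f^i(y,\theta)-\nabla_xf^i(y,\theta)^T(x-y)$$

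is a sum of squares. This holds when $f^i$ is affine in $x$, and it remains true after a convex quadratic function of $x$ is added.

Let $\mathcal T_D$ be the cone of polynomials

$$\sum_{I\subset\{1,\dots,p\}}s_I(\theta)\prod_{j\in I}\theta_j(1-\theta_j),$$

where the $s_I$ are sums of squares and each term has degree at most $D$. Let $\mathcal C_D$ be the cone of polynomials

$$\sum_Is_I(x,\theta)\prod_{j\in I}\theta_j(1-\theta_j)+\sum_{j=1}^n\big(\alpha_j(\theta)\,x_j+\alpha'_j(\theta)(1-x_j)\big).$$

Here $\alpha_j,\alpha_j'\in\mathcal T_D$, the $s_I$ are sums of squares of degree at most $\nu$ in $x$, and each term has degree at most $D$ in $\theta$. Consider

$$(R_D)\qquad\operatorname{Max}\ v\quad\text{s.t.}\quad\mathcal L(z,u(\theta))-v\in\mathcal C_D,\qquad u_i\in\mathcal T_D,\quad i\in\mathcal P .$$

As in the partial relaxations of Kahl and Henrion [10], only the degree in the nonconvex variables grows. This is a semidefinite program with $2^p(m+2n+1)$ blocks, each of order at most $(n+1)^{\nu}(D+1)^p$. Its value is at most $V$.

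5.2. THEOREM. *Let the $f^i$ be polynomials of degree at most $\nu$ that are sos-convex in $x$. There are constants $C$ and $C'$, depending only on $\nu$, with the following properties.*

*(i) If $(P;a,b)$ is $\kappa$-regular and $D\ge\kappa^C$, then $(R_D)$ attains the value $V$.*

*(ii) If $D\ge K^{C'p}$, then with probability at least $1-\delta$, the program $(P;a,b)$ is infeasible or $(R_D)$ attains the value $V$.*

*Proof.* Part (ii) follows from (i) and Corollary 3.3. For (i) we turn the inequalities in the proof of Theorem 2.2 into algebraic identities.

The exponent in the word "moderate" may now depend on $\nu$. The coefficients of the $f^i$ are moderate, since each monomial involves at most $\nu$ variables and $|f^i|\le L$ on the corresponding face of $Z$. We write $\mathcal T$ and $\mathcal C$ for the cones with a moderate $D$, and $P\succeq Q$ for $P-Q\in\mathcal C$. Note that $\mathcal T_D\mathcal T_{D'}\subset\mathcal T_{D+D'}$ and $\mathcal T_D\,\mathcal C_{D'}\subset\mathcal C_{D+D'}$. Also $\theta_j=\theta_j^2+\theta_j(1-\theta_j)$ lies in $\mathcal T_2$, and so does $1-\theta_j$.

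*Domination.* Say that $P$ *dominates* $Q$ if $P\pm Q\in\mathcal T$. In that case

$$P\pm Qx_j=(P\pm Q)x_j+P(1-x_j)\succeq0.\tag{5.1}$$

Domination is preserved by sums. It is also preserved by products, because

$$2(PP'\pm QQ')=(P+Q)(P'\pm Q')+(P-Q)(P'\mp Q').$$

Let $h=\theta-\vartheta$ and $r=|h|$, for any $\vartheta\in\Theta$. Then $1$ dominates $h_j$, and $r^2$ dominates $h_jh_l$. For $t>0$, the polynomial $t+r^2/t$ dominates $h_j$, and $t+r^4/t$ dominates $r^2$.

Let $\pi(h)$ have moderate coefficients and degree bounded in terms of $\nu$, and let $1/\varepsilon>0$ be moderate. Treating one monomial at a time, we find a moderate $C_5$ such that:

- (a) If $\pi(0)=0$, then both $\varepsilon+C_5r^2$ and $\varepsilon+C_5r^4$ dominate $\pi$.
- (b) If $\pi$ has no terms of degree below three, then $\varepsilon r^2+C_5r^4$ dominates $\pi$.

*Inequality (2.8).* Take $\vartheta=\theta^*$. By (a), a moderate choice of $C_1$ puts every $\hat u_i$ in $\mathcal T$. The two sides of (2.7) differ by $\Delta^0+\sum\hat u_i\Delta^i$, evaluated at $y=\hat x(\theta)$. So (2.7) holds with $\succeq$.

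By (2.4)–(2.6), the right side of (2.7) is the sum of $V+\gamma r^2/4$, a positive semidefinite quadratic form in $h$, and at most $N+1$ terms of the following two types.

- Terms $\pi(h)$ or $\pi(h)x_j$, where $\pi$ has no terms of degree below three. By (b) and (5.1), each is $\succeq-\varepsilon r^2-C_5r^4$.
- Terms $(|\ell_j^*|+\pi(h))\,t_j$ with $j\in B$ and $\pi(0)=0$, where $t_j=|z_j-z_j^*|$ is $z_j$ or $1-z_j$. By (a) and the margin, each is $\succeq-C_5r^4t_j\succeq-C_5r^4$.

With $\varepsilon=\gamma/(8N+8)$, we obtain (2.8) with $\succeq$ and a moderate $C_3$. Fix $s$ and $\eta$ as in Step 4.

*Inequality (2.11).* For a grid point $\vartheta$, let $y$ minimize $\mathcal L(\cdot,\vartheta,u^\vartheta)$ over $X$. By sos-convexity,

$$\mathcal L(z,u^\vartheta)\succeq\mathcal L(y,\theta,u^\vartheta)+\nabla_x\mathcal L(y,\theta,u^\vartheta)^T(x-y).$$

At $\theta=\vartheta$, the right side is affine in $x$ and is at least $V+\gamma|\vartheta-\theta^*|^2$ on $X$, by (2.9) and the choice of $y$. An affine function that is non-negative on $X$ belongs to $\mathcal C$. The rest of the right side has the form $\pi_0+\sum\pi_jx_j$, where the polynomials $\pi_j(\theta)$ vanish at $\vartheta$. So (a) and (5.1) give

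$$\mathcal L(z,u^\vartheta)\succeq V+\gamma|\vartheta-\theta^*|^2-\eta/2-C_6|\theta-\vartheta|^2,$$

with a moderate $C_6$ that does not depend on the grid.

Multiply by $\beta_\vartheta\in\mathcal T_{2pD_0}$, sum, and use (2.10). Since $\frac14-\theta_j(1-\theta_j)$ is a square, (2.11) holds with $\succeq$ once $D_0\ge pC_6/\eta$.

*Inequality (2.12).* Both $r^2/p$ and $1-r^2/p$ belong to $\mathcal T$. By the Markov–Lukács theorem [20], a polynomial that is non-negative on $[0,1]$ has the form $P^2+t(1-t)Q^2$ or $tP^2+(1-t)Q^2$, with no term exceeding its own degree. Substituting $t=r^2/p$ shows that $\chi$, $1-\chi$ and the left side of (2.12) all belong to $\mathcal T$.

Therefore $\tilde u_i\in\mathcal T$ for all $i$, and $\mathcal L(z,\tilde u(\theta))-V\in\mathcal C$. ∎

Part (i) places no restriction on $p$. When $n=0$ the convexity assumptions are void, and we obtain a statement about general polynomial programs.

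5.3. COROLLARY. *For every $\kappa$-regular polynomial program of degree at most $\nu$ on the unit box, with all variables regarded as frozen, the relaxation $(R_D)$ is exact for $D\ge\kappa^C$. The constant $C$ depends only on $\nu$.*

This is a quantitative counterpart of Nie's finite convergence theorem [14]. It requires a unique optimal solution and allows products with the box constraints, but it bounds the order of the relaxation by a polynomial in the condition number $\kappa$. We leave open whether the exponent in Corollary 3.3, and hence the exponent of the degree in Theorem 2.3, can be made independent of $p$.
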